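# Universal Hypothesis Testing with Kernels under Dependence: The Exact Error Exponent for Goodness of Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Chen, Yang and Chen proved that, for independent samples, a Maximum Mean Discrepancy (MMD) test attains the Neyman–Pearson type-II error exponent without knowing the alternative. We extend this theorem to dependent samples and determine the exact cost of dependence. Let the null be any stationary ergodic process on a Polish space. If the alternative has Neyman–Pearson exponent $D$ and uniform mixing coefficients $O(e^{-\lambda g})$, then a single kernel test, which uses neither $D$ nor $\lambda$, has exponent at least $(1/D+1/\lambda)^{-1}$. For every nonatomic i.i.d. null, no test can guarantee more. The same test attains the full exponent $D$ when $\lambda=\infty$, and also against finite-state hidden Markov models, Feller Markov chains of any order whose initial law dominates that of the null, and Gaussian processes with continuous positive spectral density. The proofs use an ergodic packing argument in place of Sanov's theorem and least favorable alternatives built from convolutional codes.

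## 1 Introduction

A goodness-of-fit test decides whether observations $x^n=(x_1,\dots,x_n)$ come from a given model $P$ or from an unknown alternative $Q$. When the observations are independent and $Q$ is revealed, the best test of a fixed level has a type-II error probability that decays exponentially, at a rate equal to the Kullback–Leibler Divergence (KLD). Hoeffding [10] showed on finite alphabets that this rate can be reached without knowing $Q$. Zhu, Chen, Yang and Chen [22, Theorem 3] showed that an MMD test reaches it on $\mathbb R^d$ and on other locally compact Polish spaces.

Time series and the output of Markov chain samplers are not independent. For such data, [22, Section 4.3] leaves optimality open and points out that it is difficult even when both hypotheses are known. The statistic of [22] also has to change, because two different processes can have the same one-dimensional marginal. This leads to the question studied here: *how much of the Neyman–Pearson exponent can a test secure when the alternative is an unknown dependent process?*

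**Contributions.** The answer is given by the function
$$H(D,\lambda)=\Big(\frac1D+\frac1\lambda\Big)^{-1},\qquad D,\lambda\in[0,\infty],$$
with $1/0=\infty$ and $1/\infty=0$.

We first construct a kernel test of level $\alpha$ for an arbitrary stationary ergodic null. Its exponent is at least $H(D,\lambda)$ against every stationary alternative with Neyman–Pearson exponent $D$ and mixing exponent $\lambda$ (Theorem 1). Independent samples have $\lambda=\infty$. So the universal optimality of [22] is a special case, obtained here without local compactness or finiteness of the KLD. The test can also be run from simulations of the null alone (Corollary 1).

We then show that the test loses nothing against Feller Markov chains and regular Gaussian processes, although these need not be uniformly mixing (Theorem 2).

Finally, we prove a matching converse. For every nonatomic i.i.d. null and every test, kernel based or not, some alternative with parameters at least $D$ and $\lambda$ holds the exponent of the test to within any $\epsilon>0$ of $H(D,\lambda)$ or below (Theorem 3). Thus $H(D,\lambda)$ is the exact universal exponent.

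**Paper Outline.** Section 2 states the problem and Section 3 reviews earlier work. Section 4 presents the test and its guarantee. Section 5 treats Markov and Gaussian alternatives, Section 6 gives the converse, and Section 7 concludes. The longer proofs are in the supplementary material.

## 2 Problem

Let $\mathcal X$ be a Polish space. A *process* is a Borel probability measure $Q$ on $\mathcal X^{\mathbb N}$, and $Q_n$ is the law of $x^n$. We write $x_s^t=(x_s,\dots,x_t)$, and $x_J$ for the restriction of $x$ to an integer interval $J$. Logarithms are natural. The total variation distance between two laws is the largest difference between the probabilities they give to an event. Throughout, the null process $P$ is known, stationary and ergodic.

A test $\Omega$ is a sequence of acceptance regions $\Omega_0(n)\subset\mathcal X^n$. It has level $\alpha\in(0,1)$ if $P_n(\Omega_0(n))\ge1-\alpha$ for every $n$. Its type-II error exponent is
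$$e(\Omega,Q)=\liminf_{n\to\infty}-\frac1n\log Q_n(\Omega_0(n)).$$
For a randomized test, the indicator of $\Omega_0(n)$ is replaced by a function with values in $[0,1]$.

The benchmark is the best test that knows $Q$. Put $\beta_n^*(\alpha)=\inf\{Q_n(B):P_n(B)\ge1-\alpha\}$, and define the lower and upper Neyman–Pearson exponents
$$\underline D(P\|Q)=\inf_{0<\alpha<1}\liminf_{n\to\infty}-\frac1n\log\beta^*_n(\alpha),\qquad \overline D(P\|Q)=\sup_{0<\alpha<1}\limsup_{n\to\infty}-\frac1n\log\beta^*_n(\alpha).$$
We call $\Omega$ *optimal against $Q$* if
$$\lim_{n\to\infty}-\frac1n\log Q_n(\Omega_0(n))=\underline D(P\|Q)=\overline D(P\|Q).$$
Optimality therefore includes the statement that the Neyman–Pearson exponent exists and does not depend on the level. For independent samples that statement is classical.

**Lemma 1 (Chernoff–Stein Lemma [5]).** *If $P$ and $Q$ are i.i.d. with marginals $\mu$ and $\nu$, then $\underline D(P\|Q)=\overline D(P\|Q)=D(\mu\|\nu)$, the KLD.*

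Dependence is measured as follows. The uniform mixing coefficient of a stationary $Q$ is
$$\phi_Q(g)=\sup_{t\ge1}\ \sup_B\ \operatorname*{ess\,sup}\big|Q(x_{t+g}^\infty\in B\mid x^t)-Q(B)\big|.$$
Our guarantee needs less than a bound on $\phi_Q$.

**Definition.** The *mixing exponent* $\lambda(Q)\in[0,\infty]$ of a stationary process $Q$ is the supremum of the $\lambda\ge0$ with the following property. There are numbers $\psi(g)\ge1$ with $\log\psi(g)=o(g)$ such that, for all large $g$, all $t\ge0$ and all Borel $B\subset\mathcal X^{\mathbb N}$,
$$Q(x_{t+g}^\infty\in B\mid x^t)\le\psi(g)\,Q(B)+e^{-\lambda g}\quad\text{a.s.}\tag{1}$$

If $\phi_Q(g)=O(e^{-\lambda g})$, then $\lambda(Q)\ge\lambda$. In particular, $\lambda(Q)>0$ for every stationary uniformly ergodic Markov chain and every function of such a chain.

We have $\lambda(Q)=\infty$ for i.i.d., finitely dependent and $\psi$-mixing processes. The same holds for every stationary hidden Markov model with finitely many hidden states and arbitrary emission laws: take $\psi(g)$ to be the reciprocal of the smallest positive stationary probability of a hidden state.

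**Problem Statement.** Let $\mathcal Q(D,\lambda)$ be the set of stationary $Q$ with $\underline D(P\|Q)\ge D$ and $\lambda(Q)\ge\lambda$. The problem is to

1. *determine $\sup_\Omega\inf_{Q\in\mathcal Q(D,\lambda)}e(\Omega,Q)$, the supremum being over level $\alpha$ tests;*
2. *find one test that attains this value for all $D$ and $\lambda$.*

## 3 Related Work

For independent samples, universal tests beyond finite alphabets were obtained by Tusnády [20] using partitions, and by Zeitouni and Gutman [21] under a relaxed notion of optimality. The closest work is [22] and its journal version [23], whose proofs combine Sanov's theorem with the weak convergence property of the MMD. Later work includes second-order expansions on finite alphabets [9] and further results on one- and two-sample tests [8], again for independent samples.

For dependent samples, Natarajan [14] treated finite-state Markov chains. Bjelaković et al. [1] proved Stein and Sanov theorems on finite alphabets for an ergodic null and a given $\psi$-mixing alternative. Lami [12] obtained worst-case exponents for structured composite hypotheses on finite alphabets. Ryabko and Ryabko [16] gave a consistent goodness-of-fit test for ergodic processes, without error exponents. Our statistic is a kernel version of their weighted sum over block lengths.

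Large deviation theory already separates finite from infinite $\lambda$. Bryc [2] and Bryc and Dembo [3] proved large deviation principles under superexponential uniform mixing, and [3] shows that these can fail under exponential uniform mixing. Bounded averages still converge exponentially fast in that case [4]. Process-level large deviation bounds for Feller and Gaussian processes go back to Donsker and Varadhan [6]. These results concern empirical measures under one given process. To our knowledge, the best exponent available to a test that does not know the process has not been determined before.

We borrow several techniques. The packing argument in Appendix B is that of Ornstein and Weiss [15]. The random Toeplitz codes in Section 6.1 are the ensemble used by Sukhavasi and Hassibi [18] for control over noisy channels. The fact that any fixed test is nearly blind in most directions, used in Appendix E, is in the spirit of Janssen [11].

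## 4 Maximum Mean Discrepancy Based Tests for Dependent Samples

Let $k$ be a continuous positive definite kernel on $\mathcal X$ with $k(x,x)\le K$. The mean embedding of a probability measure $R$ is $\int k(x,\cdot)\,dR(x)$, and the MMD $d_k(R,R')$ is the Hilbert space distance between two embeddings [7]. We always assume that $k$ is characteristic, meaning that $d_k(R,R')=0$ only if $R=R'$. Some statements also use the following property:

**(W)** For probability measures on $\mathcal X$, $d_k(R_i,R)\to0$ implies that $R_i\to R$ weakly.

This is the property on which the proof in [22] rests. It holds for the Gaussian and Laplacian kernels on $\mathbb R^d$, but not for every characteristic kernel [17]. Every Polish space carries such a kernel, namely $\sum_j2^{-j}f_j(x)f_j(y)$ for a countable convergence-determining family of continuous functions with $|f_j|\le1$.

On $\mathcal X^\ell$ we use the kernel
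$$k_\ell(u,v)=\prod_{i=1}^\ell\frac{1+k(u_i,v_i)}{1+K},$$
and denote its MMD by $d_\ell$. Note that $k_\ell(u,u)\le1$. The added constant matters, because a product of characteristic kernels need not be characteristic [19]. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $R_i$ and $R$ be probability measures on $\mathcal X^\ell$ with $d_\ell(R_i,R)\to0$. If $(R_i)$ is tight, or if (W) holds, then $R_i\to R$ weakly.*

### 4.1 Block Kernel Tests

Choose integers $\ell_n\le n/2$ tending to infinity, as slowly as desired. Define
$$\hat Q_{n,\ell}=\frac1{n-\ell+1}\sum_{t=1}^{n-\ell+1}\delta_{x_t^{t+\ell-1}},\qquad T_n=\sum_{\ell=1}^{\ell_n}2^{-\ell}\,d_\ell^2(P_\ell,\hat Q_{n,\ell}).$$
The *block kernel test* has acceptance region
$$\Omega_0(n)=\{x^n:T_n\le\gamma_n\},\qquad\gamma_n=\alpha^{-1}\,\mathbf E_PT_n.$$

**Theorem 1.** *Let $\mathcal X$ be Polish, let $P$ be stationary and ergodic, and let $k$ be bounded, continuous and characteristic. Then the block kernel test has the following properties.*

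1. *It has level $\alpha$ for every $n$.*
2. *If (W) holds, then for every stationary $Q$,*
$$\liminf_{n\to\infty}-\frac1n\log Q(T_n\le\gamma_n)\ \ge\ \Big(\frac1{\overline D(P\|Q)}+\frac1{\lambda(Q)}\Big)^{-1}.$$
3. *With or without (W), it is optimal against every stationary $Q$ with $\lambda(Q)=\infty$.*

Sanov's theorem is not available for these alternatives. Instead, we show that the kernel test does at least as well as any family of tests on long blocks whose error probabilities multiply.

**Definition.** A number $c>0$ is a *block rate* for $(P,Q)$ if there are $\delta>0$, an infinite set $\Lambda\subset\mathbb N$, and open sets $G_\ell\subset\mathcal X^\ell$ with $P_\ell(G_\ell)\ge\delta$ for $\ell\in\Lambda$, such that the following holds. For each $\epsilon>0$ there is an $L$ for which
$$Q\big(x_{J_i}\in G_{|J_i|}\text{ for all }i\big)\le\exp\Big(-c\sum_i|J_i|+\epsilon n\Big)\tag{2}$$
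for all $n$ and all families of disjoint intervals $J_i\subset\{1,\dots,n\}$ with lengths in $\Lambda\cap[L,\infty)$.

**Lemma 3.** *Let $c$ be a block rate for $(P,Q)$. Assume either (W), or that $Q$ is stationary with $\lambda(Q)=\infty$. Then*
$$\lim_{\gamma\downarrow0}\ \liminf_{n\to\infty}-\frac1n\log Q(T_n\le\gamma)\ge c.$$

The proof is in Appendix B. The sets $G_\ell$ may depend on $Q$, since they appear only in the analysis.

*Proof of Theorem 1.* Part 1 is Markov's inequality.

For fixed $\ell$, the embedding of $\hat Q_{n,\ell}$ is an ergodic average of a bounded function with values in a separable Hilbert space. The mean ergodic theorem gives $\mathbf E_Pd_\ell^2(P_\ell,\hat Q_{n,\ell})\to0$. Since $d_\ell^2\le4$, dominated convergence gives $\gamma_n\to0$. By Lemma 3, in the settings of parts 2 and 3 the exponent of the test is at least every block rate.

Let $0<c<H(\overline D(P\|Q),\lambda(Q))$. We show that $c$ is a block rate. Choose a finite $d<\overline D(P\|Q)$ and a finite $\lambda$ satisfying (1) such that $c<H(d,\lambda)$. By the definition of $\overline D$, there are $\delta>0$ and, for infinitely many $m$, Borel sets $B_m\subset\mathcal X^m$ with
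$$P_m(B_m)\ge\delta,\qquad Q_m(B_m)<e^{-dm}.\tag{3}$$
By outer regularity of $Q_m$, we may take $B_m$ open. Put
$$g=\lceil dm/\lambda\rceil,\qquad\ell=g-1+m,\qquad G_\ell=\mathcal X^{g-1}\times B_m.$$
Then $P_\ell(G_\ell)\ge\delta$ by stationarity, and $dm/\ell\to H(d,\lambda)>c$. So for large $m$ and every $t\ge0$, (1) gives
$$Q(x_{t+1}^{t+\ell}\in G_\ell\mid x^t)\le(\psi(g)+1)e^{-dm}\le e^{-c\ell}\quad\text{a.s.}$$
Successive conditioning yields (2). This proves part 2.

If $\lambda(Q)=\infty$, the same argument shows that the exponent of the test is at least $\overline D(P\|Q)$, at every level $\alpha$. On the other hand,
$$Q(T_n\le\gamma_n)\ge\beta_n^*(\alpha),\qquad\limsup_{n\to\infty}-\tfrac1n\log\beta_n^*(\alpha)\le\overline D(P\|Q).$$
Hence both $-\frac1n\log Q(T_n\le\gamma_n)$ and $-\frac1n\log\beta_n^*(\alpha)$ converge to $\overline D(P\|Q)$ for every $\alpha$. This proves part 3. ∎

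### 4.2 Simulation Based Tests

The integrals in $T_n$ and $\gamma_n$ may have no closed form. As in [13, 22], they can be replaced by simulation. Let $\Phi_n(x^n)$ be the vector whose $\ell$th component, for $\ell\le\ell_n$, is $2^{-\ell/2}$ times the embedding of $\hat Q_{n,\ell}$. In the direct sum of the Hilbert spaces,
$$\|\Phi_n\|\le1,\qquad T_n=\|\Phi_n-\mathbf E_P\Phi_n\|^2.$$

Draw independent paths $y^{(1)},\dots,y^{(2n)}$ from $P_n$. Let $\bar\Phi$ be the average of $\Phi_n$ over the last $n$ paths, and put $S(z)=\|\Phi_n(z)-\bar\Phi\|$. Accept the null when
$$1+\#\{i\le n:S(y^{(i)})\ge S(x^n)\}>\alpha(n+1).$$

**Corollary 1.** *This test has level $\alpha$ for every $n$. Under the assumptions of part 2 or part 3 of Theorem 1, its exponent is at least $H(\overline D(P\|Q),\lambda(Q))$.*

The proof is in Appendix C.

### 4.3 Remarks

**Threshold Choice.** Any threshold that tends to zero and keeps the level gives the same conclusions. An example is the $(1-\alpha)$-quantile of $T_n$ under $P$. If $P$ is i.i.d., disjoint windows are independent, so $\mathbf E_Pd_\ell^2(P_\ell,\hat Q_{n,\ell})\le(2\ell-1)/(n-\ell+1)$. Hence $\mathbf E_PT_n\le6/n$, and the distribution-free threshold $6/(\alpha n)$ may be used.

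**Reading the Formula.** At exponent $H(D,\lambda)$, reaching a small type-II error $\beta$ takes about
$$\frac{\log(1/\beta)}D+\frac{\log(1/\beta)}\lambda$$
observations. The first term is the sample size of the Neyman–Pearson test. The second is the time the alternative needs to forget its past to accuracy $\beta$.

## 5 Markov and Gaussian Alternatives

Many standard models, such as Gaussian autoregressions, are not uniformly mixing. For these, regularity can take the place of mixing. A time-homogeneous Markov chain of order $q$ is *Feller* if its transition law is weakly continuous in the previous $q$ states.

**Theorem 2.** *Assume the conditions of Theorem 1 and (W). The block kernel test is optimal against $Q$ in each of the following cases.*

1. *$Q$ is a Feller Markov chain of some finite order $q$, not necessarily stationary or recurrent, and $P_q\ll Q_q$.*
2. *$\mathcal X=\mathbb R$ and $Q$ is a stationary Gaussian process with a continuous, strictly positive spectral density.*

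The proof is in Appendix D. The test does not use the order $q$ or the family to which $Q$ belongs.

For example, let $P$ be i.i.d. standard normal, and let $Q$ be the stationary Gaussian first-order autoregression with the same marginal and correlation $\varrho\neq0$. The discrepancy between marginals that is estimated in [22] is then zero. By Theorem 2 and the law of large numbers for the log-likelihood ratio, the block kernel test has exponent
$$\frac{\varrho^2}{1-\varrho^2}+\frac12\log(1-\varrho^2)>0.$$

## 6 General Mixing Alternatives

We now show that the term $1/\lambda$ in Theorem 1 cannot be reduced by any test. The least favorable alternative occasionally enters a long run that the test mistakes for the null. Such a run must survive $g$ steps with probability about $e^{-H(D,\lambda)g}$, which is much larger than $e^{-\lambda g}$. Its survival must therefore be almost undetectable once those $g$ steps are deleted. A linear code achieves this.

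### 6.1 A Binary Process with Long Runs

Let $5\le s\le r$ be integers, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $\mathbb F_2^s$. Given $r\times s$ binary matrices $A_0,A_1,\dots$, set
$$V_t=\sum_{i=1}^tA_{t-i}\,\xi_i\in\mathbb F_2^r,\qquad Z_t=\mathbf 1\{V_t=0\}.$$
The event $\xi_1=\dots=\xi_n=0$ has probability $2^{-sn}$ and forces $Z_1=\dots=Z_n=1$.

**Lemma 4.** *Put $p=2^{-r}$ and $b=(s-4)r/(r-s+3)$. The matrices can be chosen so that, for all $i,g\ge0$ and all values of $\xi_1,\dots,\xi_i$, the conditional law of $(Z_t)_{t>i+g}$ is within total variation distance $2\cdot2^{-bg}$ of the i.i.d. Bernoulli$(p)$ law.*

*Proof.* Let $u=(u_t)_{t\ge1}$ be a nonzero, finitely supported sequence in $\mathbb F_2^r$. Its *length* $m$ is its last nonzero position, and its *weight* $w$ is its number of nonzero positions. Call $u$ a *relation* if $\sum_tu_t^{\mathsf T}V_t$ vanishes identically, that is, if
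$$\sum_{t=j}^mu_t^{\mathsf T}A_{t-j}=0,\qquad j=1,\dots,m.$$

Choose the matrices independently and uniformly. Read these equations in the order $j=m,\dots,1$. Each contains a new uniform term $u_m^{\mathsf T}A_{m-j}$, so $u$ is a relation with probability $2^{-sm}$. The number $N(m,w)$ of relations of length $m$ and weight $w$ thus has mean at most $\binom mw2^{rw-sm}$. Since $\sum_{m\ge1}\sum_w\binom mw8^{-m}\le1/3$, Markov's inequality gives matrices for which
$$N(m,w)\le2^{rw-(s-3)m}\quad\text{for all }m,w.\tag{4}$$

Fix such matrices. A relation supported on $\{t>g\}$ has $w\le m-g$, and (4) forces $rw\ge(s-3)m$. Its length therefore satisfies
$$m\ge m_0:=\frac{rg}{r-s+3}.$$

Given $\xi_1,\dots,\xi_i$, the sequence $(V_{i+t})_{t\ge1}$ has the law of $(V_t+v_t)_{t\ge1}$ for some fixed $(v_t)$. Fix $n>g$. By Fourier inversion, the density of $(V_t+v_t)_{g<t\le n}$ with respect to the uniform law is
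$$z\mapsto1+\sum_u\pm(-1)^{\sum_tu_t^{\mathsf T}z_t},$$
where $u$ runs over the relations supported on $\{g+1,\dots,n\}$.

Under the uniform law, the indicators $\mathbf 1\{z_t=0\}$ are i.i.d. Bernoulli$(p)$. The density of their actual law is the conditional expectation of the expression above given the indicators. For $u_t\ne0$, the conditional expectation of $(-1)^{u_t^{\mathsf T}z_t}$ is $1$ on $\{z_t=0\}$ and $-p/(1-p)$ elsewhere, so its $L^1$ norm is $2p$. The total variation distance is therefore at most
$$\frac12\sum_{m\ge m_0}\sum_{w\le m}N(m,w)(2p)^w\le\sum_{m\ge m_0}2^{-(s-4)m}\le2\cdot2^{-bg}.$$
This bound does not depend on $n$, so it holds for the infinite sequence. ∎

### 6.2 Exact Universal Error Exponent

**Theorem 3.** *Let $P$ be i.i.d. with a nonatomic marginal, and let $D,\lambda,\epsilon\in(0,\infty)$. For every level $\alpha$ test, possibly randomized, there is a stationary process $Q$ with the following properties.*

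1. *$\phi_Q(g)=O(e^{-\lambda g})$.*
2. *Each $Q_n$ is equivalent to $P_n$, and $D\le\underline D(P\|Q)\le\overline D(P\|Q)\le D+\epsilon$. Moreover, $D\le\frac1nD(P_n\|Q_n)\le D+\epsilon$ for all large $n$.*
3. *The type-II error probability $\beta_n$ of the test against $Q$ satisfies*
$$\limsup_{n\to\infty}-\frac1n\log\beta_n\le H(D,\lambda)+\epsilon.$$

The proof is in Appendix E. The alternative is fixed and does not vary with $n$. Together, Theorems 1 and 3 solve the problem of Section 2 for these nulls.

**Corollary 2.** *Let $P$ be i.i.d. with a nonatomic marginal. For all $0<D<\infty$ and $0<\lambda\le\infty$,*
$$\max_{\Omega\text{ of level }\alpha}\ \inf_{Q\in\mathcal Q(D,\lambda)}e(\Omega,Q)=\Big(\frac1D+\frac1\lambda\Big)^{-1}.$$
*Any block kernel test whose kernel satisfies (W) attains the maximum for all $D$ and $\lambda$ at once. A test that is optimal against every stationary $Q$ with $\lambda(Q)\ge\lambda$ exists if and only if $\lambda=\infty$.*

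*Proof.* Theorem 1 gives the lower bound, since $H$ is nondecreasing in both arguments. For finite $\lambda$, Theorem 3 gives the upper bound. For $\lambda=\infty$, apply Lemma 1 to an i.i.d. alternative with KLD equal to $D$. The last statement follows from part 3 of Theorem 1 and from $H(D,\lambda)<D$ for finite $\lambda$. ∎

## 7 Concluding Remarks

The universal optimality of kernel tests extends to all stationary ergodic nulls and to broad families of dependent alternatives. Over all alternatives that mix uniformly at a finite exponential rate, it is replaced by the exact guarantee $(1/D+1/\lambda)^{-1}$, which the same test attains.

Our converse is proved for nonatomic i.i.d. nulls. We have not determined the best guarantee on a finite alphabet or for each individual dependent null. Stein discrepancy tests and two-sample tests with both processes unknown are also not treated here.

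# Supplementary Material

## A Proof of Lemma 2

We first show that $k_\ell$ is characteristic. Suppose that a finite signed measure $\sigma$ on $\mathcal X$ satisfies $\int(1+k(u,v))\,d\sigma(u)=0$ for all $v$. Integrating over $v$ against $\sigma$ gives
$$\sigma(\mathcal X)^2+\iint k\,d\sigma\,d\sigma=0.$$
Both terms are nonnegative, so both vanish. Thus $\sigma$ is a multiple of a difference of two probability measures at MMD zero, and hence $\sigma=0$.

Now let $\sigma$ be a finite signed measure on $\mathcal X^\ell$ with $\int\prod_i(1+k(u_i,v_i))\,d\sigma(u)=0$ for all $v$. For fixed $v_2,\dots,v_\ell$, the previous paragraph shows that the signed measure
$$B\mapsto\int\mathbf 1_B(u_1)\prod_{i\ge2}(1+k(u_i,v_i))\,d\sigma(u)$$
vanishes. Repeating the argument replaces each factor by an indicator. So $\sigma$ vanishes on rectangles, and $\sigma=0$.

Suppose $(R_i)$ is tight. Every subsequence has a further subsequence with a weak limit $R'$. Since $k_\ell$ is bounded and continuous, $d_\ell(R',R)=\lim d_\ell(R_i,R)=0$, so $R'=R$. Hence $R_i\to R$ weakly.

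Finally, expanding the product writes $k_\ell$ as a sum of positive definite kernels, one of which is $(1+K)^{-\ell}k(u_j,v_j)$. So the $j$th marginal of $R_i$ converges in $d_k$ to that of $R$. Under (W) it converges weakly, for each $j$, and therefore $(R_i)$ is tight. ∎

## B Proof of Lemma 3

Fix $0<\epsilon<1/2$, and let $\delta$, $\Lambda$ and $G_\ell$ be as in the definition of a block rate. Call an interval $J$ a *hit* if $|J|\in\Lambda$ and $x_J\in G_{|J|}$.

**A neighborhood of the null.** By Fatou's lemma, infinitely many hits start at time 1 with $P$-probability at least $\delta$. By ergodicity, $P$-almost surely there is some time at which infinitely many hits start. Choose $M$ so that one of the times $1,\dots,M$ has this property with probability greater than $1-\epsilon$.

Take $L\ge\max(4,M/\epsilon)$ so large that (2) holds and the binary entropy of $2/L$ is at most $\epsilon$. There is a finite set $\Lambda'\subset\Lambda\cap[L,\infty)$ such that, with $P$-probability greater than $1-\epsilon$, a hit with length in $\Lambda'$ starts at one of the times $1,\dots,M$.

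Put $W=M+\max\Lambda'$. The last event has the form $\{x^W\in G\}$ with $G\subset\mathcal X^W$ open. Hence
$$\mathcal U=\{R:R(G)>1-\epsilon\}$$
is a weakly open set of probability measures on $\mathcal X^W$, and it contains $P_W$.

**Packing.** Suppose $\hat Q_{n,W}\in\mathcal U$, and consider the hits inside $\{1,\dots,n\}$ with lengths in $\Lambda'$. Select one with the earliest start. Among those starting after its end, again select one with the earliest start, and continue. This gives at most $n/L$ disjoint intervals.

A time $t$ that is not covered is of one of three kinds.

- It satisfies $t>n-W+1$. There are at most $W$ such times.
- It satisfies $t\le n-W+1$ and $x_t^{t+W-1}\notin G$. There are at most $\epsilon n$ such times.
- It satisfies $t\le n-W+1$ and $x_t^{t+W-1}\in G$. Then an eligible hit starts in $[t,t+M)$. As $t$ is uncovered, the next selected interval starts in $(t,t+M)$. There are at most $Mn/L\le\epsilon n$ such times.

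The selected intervals therefore have total length at least $(1-2\epsilon)n-W$. A family of disjoint intervals of length at least $L$ is determined by its set of at most $2n/L$ endpoints, so there are at most $e^{\epsilon n}$ such families. A union bound and (2) give
$$\liminf_{n\to\infty}-\frac1n\log Q(\hat Q_{n,W}\in\mathcal U)\ge c(1-2\epsilon)-2\epsilon.\tag{5}$$

**Conclusion under (W).** By Lemma 2, $\mathcal U$ contains a $d_W$-ball of positive radius around $P_W$. Once $\ell_n\ge W$, we have $d_W^2(P_W,\hat Q_{n,W})\le2^WT_n$. So for small $\gamma$ and large $n$, the event $T_n\le\gamma$ implies $\hat Q_{n,W}\in\mathcal U$. Apply (5) and let $\epsilon\to0$.

**Conclusion when $\lambda(Q)=\infty$.** Fix $j\ge1$ and put $\lambda=j(c+\log4)$. Choose $g$ for which (1) holds, and then a compact set $C_j\subset\mathcal X$ with $\psi(g)Q_1(C_j^c)\le e^{-\lambda g}$. Given the observations at times up to $t-g$, the event $x_t\notin C_j$ has probability at most $2e^{-\lambda g}$.

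If more than $n/j$ observations lie outside $C_j$, then more than $n/(jg)$ of them have indices in one residue class modulo $g$. A union bound over classes and subsets gives
$$Q\big(\#\{t\le n:x_t\notin C_j\}>n/j\big)\le g\,2^{n/g+1}(2e^{-\lambda g})^{n/(jg)}\le2g\,e^{-cn}.\tag{6}$$

There is an integer $j_0$ such that $\mathcal U$ contains every $R$ with both of these properties:

- $d_W(P_W,R)\le1/j_0$;
- for each $j\le j_0$, every one-dimensional marginal of $R$ gives mass at most $2/j$ to $C_j^c$.

Otherwise, counterexamples for $j_0=1,2,\dots$ would form a tight sequence outside $\mathcal U$ that converges to $P_W$ in $d_W$, contradicting Lemma 2.

Thus for small $\gamma$ and large $n$, the event $T_n\le\gamma$ implies either $\hat Q_{n,W}\in\mathcal U$ or one of the events in (6) with $j\le j_0$. Apply (5) and (6), and let $\epsilon\to0$. ∎

## C Proof of Corollary 1

Under the null, conditionally on $\bar\Phi$, the values $S(x^n),S(y^{(1)}),\dots,S(y^{(n)})$ are exchangeable. This gives level $\alpha$.

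Fix $0<\eta<\alpha/2$, and call a simulated path *atypical* if its value of $T_n$ exceeds $\eta^2$. Each path is atypical with a probability $p_n\to0$. The probability that more than $\eta n$ paths are atypical is at most $4^np_n^{\eta n}$, which decays faster than any exponential.

Outside that event, $\|\bar\Phi-\mathbf E_P\Phi_n\|\le3\eta$. If the test also accepts and $n$ is large, then $S(x^n)\le S(y^{(i)})$ for more than $\eta n$ indices $i$. One of these paths is not atypical, so $S(x^n)\le4\eta$, and the observed sample has $T_n\le49\eta^2$.

The type-II error probability is therefore at most
$$Q(T_n\le49\eta^2)+4^np_n^{\eta n}.$$
Apply Lemma 3 to the block rates found in the proof of Theorem 1, and let $\eta\to0$. ∎

## D Proof of Theorem 2

It suffices to show that every $c$ with $0<c<\overline D(P\|Q)$ is a block rate. Optimality then follows as in the last paragraph of the proof of Theorem 1. Choose $c<c_1<d<\overline D(P\|Q)$, and take open sets $B_m$ as in (3).

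### D.1 Feller Markov Chains

For $y\in\mathcal X^q$ and $m\ge q$, let $Q_m^y$ be the law of $x^m$ for the chain started from $x^q=y$. By the Feller property, integrating out the last coordinate takes bounded continuous functions to bounded continuous functions. Hence $y\mapsto Q_m^y$ is weakly continuous.

By Markov's inequality, the set $\{y:Q_m^y(B_m)>e^{-c_1m}\}$ has $Q_q$-measure at most $e^{-(d-c_1)m}$. Its $P_q$-measure tends to zero, because $P_q\ll Q_q$. Remove from $B_m$ the strings that begin with such a $y$. For large $m$, inner regularity gives a compact subset $C$ of what remains with
$$P_m(C)\ge\delta/2,\qquad\sup_yQ_m^y(C)\le e^{-c_1m}.$$

Let $C^{(j)}$ be the closed $1/j$-neighborhood of $C$ in the maximum product metric. We claim that $\sup_yQ_m^y(C^{(j)})\le e^{-cm}$ for some $j$.

If not, there are points $y_j$ with $Q_m^{y_j}(C^{(j)})>e^{-cm}$. Each $y_j$ is within $1/j$ of the compact projection of $C$ onto the first $q$ coordinates, so a subsequence converges to some $y$. By the portmanteau theorem, $Q_m^y(C^{(i)})\ge e^{-cm}$ for every $i$. Thus $Q_m^y(C)\ge e^{-cm}>e^{-c_1m}$, a contradiction.

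For such a $j$, let $G_m$ be the open $1/j$-neighborhood of $C$. Then $P_m(G_m)\ge\delta/2$. Conditioning first on $x^{t+q}$, the Markov property gives
$$Q(x_{t+1}^{t+m}\in G_m\mid x^t)\le e^{-cm}\quad\text{a.s., for every }t\ge0.$$
Successive conditioning yields (2).

### D.2 Gaussian Processes

Put $\ell=m+\lceil\sqrt m\rceil$ and $G_\ell=\mathbb R^{\lceil\sqrt m\rceil}\times B_m$. Choose $u>1$ with $d(1-1/u)>c_1$. Let $f$ be the spectral density. Given a small $\eta>0$, choose a positive even trigonometric polynomial $\tilde f$ with $|f/\tilde f-1|\le\eta$.

Take disjoint intervals $J_i\subset\{1,\dots,n\}$ as in (2), and let $I_i\subset J_i$ be the coordinates that $G_{|J_i|}$ constrains. If $L$ is large, then $c_1|I_i|\ge c|J_i|$, and the sets $I_i$ are separated by more than the degree of $\tilde f$. The covariance matrix $\tilde\Sigma$ that $\tilde f$ defines on $\bigcup_iI_i$ is then block diagonal.

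Let $\Sigma$ be the covariance matrix of these coordinates under $Q$, and let $\Sigma_0$ be its block diagonal part. Both lie between $(1-\eta)\tilde\Sigma$ and $(1+\eta)\tilde\Sigma$. So the eigenvalues $\tau_j$ of $\Sigma_0^{-1}\Sigma$ lie in $[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}]$.

Consider the density of the joint law of the blocks $x_{I_i}$ with respect to the product of their laws. Its $u$th moment under the product law is
$$\prod_j\tau_j^{-u/2}\,(1-u+u/\tau_j)^{-1/2}.$$
There are at most $n$ factors, and they tend to 1 uniformly as $\eta\to0$. The moment is therefore at most $e^{\epsilon n}$ once $\eta$ is small in terms of $u$ and $\epsilon$. Hölder's inequality and stationarity now give
$$Q\big(x_{I_i}\in B_{|I_i|}\text{ for all }i\big)\le e^{\epsilon n}\prod_ie^{-d(1-1/u)|I_i|}\le\exp\Big(-c\sum_i|J_i|+\epsilon n\Big),$$
which is (2). ∎

## E Proof of Theorem 3

Let $\mu$ be the marginal of $P$. Let $a_n:\mathcal X^n\to[0,1]$ be the acceptance function of the test, so that $\int a_n\,d\mu^{\otimes n}\ge1-\alpha$. All densities below are with respect to powers of $\mu$.

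### E.1 Construction of the Alternative

**Parameters.** For $0<\eta\le\epsilon/7$, put
$$d=D+3\eta,\qquad h=H(d+\eta,\lambda),\qquad\theta=\frac\eta{d+\eta}\in(0,1).$$
Take $\eta$ small enough that $h<d$. Since $H$ is 1-Lipschitz in its first argument, $h\le H(D,\lambda)+4\eta$.

For an integer $M$, set
$$r=\Big\lceil\frac{(d+\eta)M}{\log2}\Big\rceil,\qquad s=\Big\lceil\frac{(h+\eta)M}{\log2}\Big\rceil,$$
and define $p$ and $b$ as in Lemma 4. As $M\to\infty$,
$$\frac{b\log2}M\to\frac{(h+\eta)(d+\eta)}{d-h}>\frac{h(d+\eta)}{d+\eta-h}=\lambda.$$
Fix $M$ so large that
$$5\le s\le r,\qquad b\log2\ge\lambda M,\qquad\frac{\log3}M\le\frac{\theta\eta}2.\tag{7}$$
Then fix $\rho\in(0,1)$ so small that, with $\rho_j=\rho\,2^{-j-1}$ for $j\ge0$,
$$-\log(1-\rho)\le\eta,\qquad3\sum_{j\ge0}\rho_j^\theta\le\frac{\theta\eta}2.\tag{8}$$

**Background density.** For a set $S$ of small positive $\mu$-measure, let
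$$f_0=e^{-d}+(1-e^{-d})\frac{\mathbf 1_S}{\mu(S)}.$$
Then $\int f_0^\theta\,d\mu\le e^{-\theta d}+\mu(S)^{1-\theta}$. Since $\mu$ is nonatomic, we can choose $S$ so that this is at most $e^{-\theta(d-\eta)}$.

**Densities that the test accepts.** Nonatomicity also gives sets $E_1,E_2,\dots$ that are independent under $\mu$ and have measure $e^{-\eta}$. Put $u_i=e^\eta\mathbf 1_{E_i}$. The functions $u_i-1$ are orthogonal and have equal norms, so $u_i\to1$ weakly in $L^2(\mu)$.

For fixed $n$, the functions $u_i^{\otimes n}$ are bounded in $L^2(\mu^{\otimes n})$ and converge to 1 when tested against product functions. Hence they converge weakly to 1. For each $j\ge1$, we can therefore choose $f_j$ among the $u_i$ so that
$$\int a_n\,f_j^{\otimes n}\,d\mu^{\otimes n}\ge\frac{1-\alpha}2\qquad\text{for all }n\le j^2.\tag{9}$$
Since $\int u_i^\theta\,d\mu=e^{-\eta(1-\theta)}=e^{-\theta d}$, we have
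$$\int f_j^\theta\,d\mu\le e^{-\theta(d-\eta)}\qquad\text{for all }j\ge0.\tag{10}$$
Also $pf_j^{\otimes M}\le f_0^{\otimes M}$ for all $j\ge0$. For $j\ge1$, this follows from $p\le e^{-(d+\eta)M}$, $f_j\le e^\eta$ and $f_0\ge e^{-d}$.

**Segments.** A *segment of type $j$* is a random infinite sequence in $\mathcal X$, made of consecutive blocks of length $M$. To generate it, first draw the process $(Z_i)$ of Lemma 4. Given the inputs $(\xi_i)$, draw the blocks independently, with block $i$ having density
$$f_j^{\otimes M}\quad\text{if }Z_i=1,\qquad\qquad\frac{f_0^{\otimes M}-pf_j^{\otimes M}}{1-p}\quad\text{if }Z_i=0.\tag{11}$$
If the $Z_i$ were i.i.d. Bernoulli$(p)$, this rule would produce an i.i.d. sequence with density $f_0$.

**Restarts.** Let $(\kappa_t)_{t\in\mathbb Z}$ be i.i.d. marks, equal to $j\ge0$ with probability $\rho_j$ and to $*$ with probability $1-\rho$. At every time $t$ with $\kappa_t=j\ne*$, start an independent segment of type $j$. Read $x_t,x_{t+1},\dots$ from it until the next restart. The resulting two-sided process is stationary. Let $Q$ be the law of $(x_t)_{t\ge1}$.

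### E.2 Mixing

Let $g\ge M$. Condition on the first $a$ symbols of a segment, and put $i=\lceil a/M\rceil$. The symbols at positions $a+g$ and later lie in blocks with index at least $i+\lfloor g/M\rfloor$.

Condition further on $\xi_1,\dots,\xi_i$ and on the whole of the first $i$ blocks. These are independent of the later inputs. Lemma 4 and rule (11) then show that the symbols at positions $a+g$ and later have a law within total variation distance
$$\Delta(g)=2\cdot2^{-b(\lfloor g/M\rfloor-1)}$$
of the i.i.d. law with density $f_0$. By convexity, this remains true without the extra conditioning.

Now condition the two-sided process on all the marks and on $(x_t)_{t\le0}$. Suppose the rest of the segment in progress at time 0 is replaced by an i.i.d. sequence with density $f_0$. This changes the conditional law of $(x_t)_{t\ge g}$ by at most $\Delta(g)$. The law after replacement depends only on $(\kappa_t)_{t>0}$, which is independent of the past.

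Averaging over the marks, the law of $(x_t)_{t\ge g}$ given $(x_t)_{t\le0}$ is within $\Delta(g)$ of one fixed law. So is its unconditional law. Therefore $\phi_Q(g)\le2\Delta(g)$, which is $O(e^{-\lambda g})$ by (7). This proves part 1.

### E.3 Neyman–Pearson Exponent

Given the marks and all the inputs, $x^n$ has a density. So $Q_n$ has a density $q_n$.

**Upper bound.** A segment of type 0 is i.i.d. with density $f_0\ge e^{-d}$. The event that $\kappa_1=0$ and $\kappa_2=\dots=\kappa_n=*$ gives
$$q_n\ge\rho_0(1-\rho)^{n-1}e^{-dn}\ge\rho_0\,e^{-(D+4\eta)n}.$$
Hence $Q_n$ is equivalent to $P_n$, and $\overline D(P\|Q)\le D+4\eta$. Also $D(P_n\|Q_n)\le(D+4\eta)n+O(1)$.

**Lower bound.** Let $\omega$ record $\kappa_1,\dots,\kappa_n$, together with the type $j_0$ and the age modulo $M$ of the segment in progress at time 0. Its probability satisfies
$$\Pr(\omega)\le2^{-j_0-1}\prod_{t\le n:\ \kappa_t\ne*}\rho_{\kappa_t}.$$

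The record $\omega$ determines a partition of $\{1,\dots,n\}$ into *pieces*, each of which is the observed part of one block. If there are $N$ restarts in $\{1,\dots,n\}$, there are at most $n/M+N+2$ pieces.

Given the marks and all the inputs, the pieces are independent. By (11) and $p\le1/2$, a piece of length $m$ and type $j$ has density at most
$$F=2f_0^{\otimes m}+f_j^{\otimes m},$$
whatever the inputs are. Thus $q_n\le\sum_\omega\Pr(\omega)\prod_{\text{pieces}}F$.

The function $z\mapsto z^\theta$ is subadditive, so (10) gives $\int F^\theta\,d\mu^{\otimes m}\le3e^{-\theta(d-\eta)m}$. Put $C=9M\sum_{j\ge0}2^{-(j+1)\theta}$. Using subadditivity again, followed by (7) and (8),
$$\mathbf E_P\,q_n^\theta\le C\,3^{n/M}\,e^{-\theta(d-\eta)n}\Big(1+3\sum_{j\ge0}\rho_j^\theta\Big)^n\le C\,e^{-\theta(D+\eta)n}.$$

By Markov's inequality, the set $\{q_n\le e^{-Dn}\}$ has $P_n$-probability tending to 1. Its $Q_n$-probability is at most $e^{-Dn}$, so $\underline D(P\|Q)\ge D$. Jensen's inequality gives
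$$D(P_n\|Q_n)\ge-\frac1\theta\log\mathbf E_P\,q_n^\theta\ge(D+\eta)n-O(1).$$
This proves part 2.

### E.4 Error of the Test

Given $n$, let $j=\lceil\sqrt n\rceil$. Consider the event that $\kappa_1=j$, that $\kappa_2=\dots=\kappa_n=*$, and that the first $\lceil n/M\rceil$ inputs of the segment started at time 1 are zero. Given this event, $x^n$ has density $f_j^{\otimes n}$. By (9),
$$\beta_n\ge\rho_j\,(1-\rho)^{n-1}\,2^{-s\lceil n/M\rceil}\,\frac{1-\alpha}2.$$
Since $|\log\rho_j|=O(\sqrt n)$, (7) and (8) give
$$\limsup_{n\to\infty}-\frac1n\log\beta_n\le\frac{s\log2}M-\log(1-\rho)\le h+3\eta\le H(D,\lambda)+\epsilon.$$
This proves part 3. ∎
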